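# How Much Data Can Imprecise Posteriors Retain and Still Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

When likelihoods are imprecise, a long sequence of independent measurements may drive posterior bounds to zero and one, even though a short summary of the same measurements identifies the parameter. This paper asks how much information a summary, possibly randomized, can retain if the lower posterior probability of the true parameter is to converge to one. Variables are categorical, and the sets of likelihoods are positive and pairwise disjoint. The largest rate of information is characterized under three concepts of independence that give identical posteriors on complete samples. The rate has a closed form for type-1 extensions. It is the value of a finite-dimensional program under forward irrelevance, and also under Walley's independence when credal sets are specified by bounds on probability ratios, as all binary ones are. For two hypotheses whose imprecision and separation are of order $\delta$, with full-dimensional credal sets of any convex shape, the rate is of order $1$ for type-1 extensions, $\delta\log(1/\delta)$ under Walley's independence, and $\delta$ under forward irrelevance. The leading constants are determined.

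**Keywords.** Credal sets, dilation, epistemic independence, posterior consistency, mutual information.

## 1 Introduction

Cozman [4] made two observations about sequences of independent measurements with imprecise likelihoods. First, posterior bounds can be obtained by multiplying lower and upper likelihoods. Second, these bounds may diverge completely: in his example, a group of experts destroys an initial consensus by collecting data. Yet if the sets of likelihoods are disjoint, the experts could agree on the truth by conditioning only on the outcome of a frequency test. They must then forget something in order to learn. *How much must they forget?*

This paper measures what is remembered by the mutual information between the sample and a report computed from it. The largest rate compatible with convergence of posterior bounds is called the *capacity* (Section 2). For categorical variables with positive, disjoint credal sets, Section 3 characterizes the capacity and constructs one sequence of randomized reports that attains it for all sampling densities at once.

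The characterization is evaluated for type-1 extensions in Section 4 and for forward irrelevance in Section 5. Walley's independence is the hardest case. Section 6 gives a lower bound for arbitrary credal sets, and an exact formula, involving a transportation cost, for sets specified by ratio bounds. Section 7 gives sharp asymptotics for two nearby hypotheses with small, full-dimensional credal sets.

The three concepts turn out to be very far apart. In an example with a coin, a report can keep $0.97$ bits per toss under a type-1 extension, about $0.25$ under Walley's independence, and $0.088$ under forward irrelevance.

## 2 Credal sets, extensions and reports

The following assumptions hold throughout. The parameter $\Theta$ has finitely many values (at least two), and its prior credal set satisfies $\underline P(\theta)\ge\pi_0>0$ for all $\theta$. Measurements take values in a finite set $\mathcal X$. Each set $K_\theta=K(X_k|\theta)$ is closed and convex, and its densities are bounded below by some $p_{\min}>0$. The sets $K_\theta$ are pairwise disjoint. The lower and upper likelihoods $L_x(\theta)$ and $U_x(\theta)$ are the minimum and the maximum of $p(x)$ over $K_\theta$.

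The sample is $X^n=(X_1,\dots,X_n)$, and $\hat q$ is its empirical density. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$, with natural logarithms, and $D(v\|K)=\min_{p\in K}D(v\|p)$.

Given $\theta$, three joint credal sets are considered for $X^n$.

**The type-1 extension** $\mathsf S_n(\theta)$ is the convex hull of the products $p_1\times\dots\times p_n$ with all $p_k\in K_\theta$.

**The natural extension under Walley's independence** $\mathsf W_n(\theta)$ contains the positive densities for which each $X_k$, given all *other* measurements, has a density in $K_\theta$ [7, 19].

**The natural extension under forward irrelevance** $\mathsf F_n(\theta)$ contains the densities for which each $X_k$, given all *earlier* measurements, has a density in $K_\theta$ [6].

These sets are closed and convex, and $\mathsf S_n\subseteq\mathsf W_n\subseteq\mathsf F_n$. The letter $\mathsf M$ stands for any one of them. Each has the *block property*: under a density in $\mathsf M_n(\theta)$, any $m$ consecutive measurements, given the earlier ones, have a density in $\mathsf M_m(\theta)$. For $\mathsf W$ this follows from convexity of $K_\theta$; the other cases are immediate.

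All three extensions assign the lower and upper likelihoods $\prod_kL_{x_k}(\theta)$ and $\prod_kU_{x_k}(\theta)$ to a complete sample, as in [4, Theorem 3]. They therefore give the same posterior bounds on $\Theta$.

**Example 1** *The probability of heads lies in $[\frac12-\delta,\frac12+\delta]$ under $\eta$ and in $[\frac12+2\delta,\frac12+4\delta]$ under $\theta$. Tosses are generated independently with probability $\frac12+3\delta$. The expectations of $\log(L_X(\theta)/U_X(\eta))$ and $\log(U_X(\theta)/L_X(\eta))$ are $-4\delta+O(\delta^2)$ and $4\delta+O(\delta^2)$. So for small $\delta$ the posterior interval for $\theta$ tends almost surely to $[0,1]$.*

A *report* $T_n$ is a variable with finitely many values, generated from $X^n$ by a known, precise conditional density that does not depend on $\Theta$. Impossible values are discarded. The prior and the sets $\mathsf M_n(\theta)$ are separately specified, and Bayes rule is applied to each joint measure. Writing

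$$\Lambda_\theta(t)=\max_{\eta\ne\theta}\frac{\overline P(t|\eta)}{\underline P(t|\theta)},$$

one obtains

$$\frac1{1+\Lambda_\theta(t)/\pi_0}\le\underline P(\theta|t)\le\frac1{1+\pi_0\Lambda_\theta(t)}.\tag{1}$$

The decision-maker conditions on $T_n$ alone; the sample and any earlier reports are forgotten.

**Definition 1** *A sequence of reports is* consistent *for $\mathsf M$ if, for every $\theta$,*
$$\min_{P\in\mathsf M_n(\theta)}E_P\big[\underline P(\theta|T_n)\big]\to1 .$$

**Definition 2** *The* capacity *$C_{\mathsf M}(q)$ at $q\in K_\theta$ is the supremum, over consistent sequences, of $\limsup I(X^n;T_n)/n$, where information is computed with $X^n\sim q^n$.*

Disjointness is necessary for consistency, because a density shared by two sets would have to send two lower posteriors to one. It does not prevent divergence. For instance, take four outcomes, each with probability at least $0.1$, and let the first two have total probability at least $0.6$ under $\theta$ and at most $0.4$ under $\eta$. These disjoint sets satisfy the hypotheses of the divergence theorem in [4].

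That conditioning can widen probability bounds is known from work on dilation [13, 18], and Grünwald and Halpern [12] show that ignoring an observation can be optimal. Persistent ambiguity in long sequences is studied by Epstein and Schneider [9] and by Reshidi, Thereze and Zhang [16]. Cheng [3] removes it by replacing Bayes rule with revision rules based on empirical averages. The tests of Brandão, Harrow, Lee and Peres [2] separate disjoint convex sets even under forward irrelevance; in the present terms they are consistent reports of rate zero. None of these works determines how much information can be retained.

The closest technical precedent comes from randomness extraction. For a symmetric binary credal set, $\mathsf F_n$ and $\mathsf W_n$ are the ordinary and the strong Santha–Vazirani sources [10, 17]. Gavinsky and Pudlák [10] prove that min-entropy can be condensed deterministically from the latter but not from the former. Their Hamming-code construction keeps about $\log_2 m$ bits from a block of length $m$, and anticipates the logarithm in Section 7. They do not treat posteriors or give a matching converse for strong sources.

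## 3 The capacity of an extension

For a density $V$ on $\mathcal X^n$, define

$$\Phi_\eta(V)=\min_{P\in\mathsf M_n(\eta)}\sum_xV(x)\log\frac1{P(x)} .$$

This function is concave and continuous. For $n=1$ it equals $H(v)+D(v\|K_\eta)$, whichever extension is used.

Let $X^n\sim q^n$ with $q\in K_\theta$. For a report $T$, let $\lambda$ be its density and let $V_t$ be the density of $X^n$ given $T=t$. Define the *margin*

$$G_\eta(T)=E[\Phi_\eta(V_T)]-nH(q).$$

Call $T$ *admissible at $q$* if $G_\eta(T)>0$ for all $\eta\ne\theta$. This means that a wrong hypothesis, even when it selects its density after seeing the report, predicts the sample worse than $q^n$ does.

For any $P$, we have $P(T=t)=\lambda(t)\sum_xV_t(x)P(x)/q^n(x)$. Jensen's inequality gives the first of the two bounds in

$$\Phi_\eta(V_t)+\sum_xV_t(x)\log q^n(x)\ \ge\ \max\left\{\log\frac{\lambda(t)}{\overline P(t|\eta)},\ n\log p_{\min}\right\},\tag{2}$$

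and $\Phi_\eta\ge0$ gives the second. The left side has expectation $G_\eta(T)$.

The next lemma records a known property of reverse information projections [11] and a known consequence of it (compare [2]).

**Lemma 1** *If $P^*$ attains $\Phi_\eta(V)$, then $E_P[V/P^*]\le1$ for all $P\in\mathsf M_n(\eta)$. If $A$ is a closed set of densities disjoint from $K_\eta$, there is $\gamma>0$ such that $P(\hat q\in A)\le e^{-\gamma n}$ for all large $n$ and all $P\in\mathsf F_n(\eta)$.*

*Proof.* The derivative of $-\sum V\log((1-s)P^*+sP)$ at $s=0$ is $1-E_P[V/P^*]$, and it must be nonnegative. Now let $p^*$ attain $\Phi_\eta(v)$ for a density $v$ on $\mathcal X$. By successive conditioning, $\prod_kv(X_k)/p^*(X_k)$ has expectation at most one under $P$. This product equals $e^{nD(v\|K_\eta)}$ when $\hat q=v$, so $P(\hat q=v)\le e^{-nD(v\|K_\eta)}$. There are only polynomially many empirical densities. ∎

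**Theorem 1** *For each of the three extensions,*

$$C_{\mathsf M}(q)=\sup\left\{\tfrac1mI(X^m;T):\ m\ge1,\ T\text{ a report on }X^m\text{ admissible at }q\right\}.\tag{3}$$

*Moreover, one consistent sequence satisfies $I(X^n;T_n)/n\to C_{\mathsf M}(q)$ for every $q\in\bigcup_\theta K_\theta$.*

*Proof.* Denote the right side of (3) by $\Gamma(q)$. A constant report is admissible, so $\Gamma(q)\ge0$.

*Upper bound.* Let $(T_n)$ be consistent. By (1), the event $\Lambda_\theta(T_n)>1$ has vanishing probability under $q^n$. Since $\lambda(t)\ge\underline P(t|\theta)$, Expression (2) gives $G_\eta(T_n)\ge-o(n)$.

Regard $T_n$ as a report on $n+l$ measurements that ignores the last $l$. By the block property, its margin increases by at least $lD(q\|K_\eta)$. Some $l=o(n)$ therefore makes it admissible, and $I(X^n;T_n)\le(n+l)\Gamma(q)$.

*A countable list of schemes.* A *scheme for $\theta$* consists of a density $q_0\in K_\theta$, a report $Y$ on $m$ measurements that is admissible at $q_0$, and a rate $r$ with $0<r<I(X^m;Y)/m$. Compute $\lambda$, $V_y$ and this information at $q_0$, and let $P_{y,\eta}$ attain $\Phi_\eta(V_y)$.

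To run the scheme on $X^n$, form $\ell=\lfloor n/m\rfloor$ consecutive blocks $X_{(1)},\dots,X_{(\ell)}$, and generate $Y_i$ from $X_{(i)}$ independently. The scheme *accepts* if

$$\prod_i\frac{q_0^m(X_{(i)})}{P_{Y_i,\eta}(X_{(i)})}\ge e^{\sqrt n}\quad\text{for all }\eta\ne\theta,\tag{4}$$

$$|\mathcal X|^{-(n-m\ell)}\prod_iV_{Y_i}(X_{(i)})\ge e^{nr}\,\hat q^{\,n}(X^n).\tag{5}$$

Under $q^n$, the logarithm of the ratio of the two sides of each inequality, divided by $n$, converges in probability to a continuous function of $q$. At $q_0$ these limits are $G_\eta(Y)/m$ and $I(X^m;Y)/m-r$, which are positive. So the scheme accepts with probability tending to one for every $q$ in a neighborhood of $q_0$.

For each $\theta$ and each positive rational $r$, these neighborhoods cover $\{q\in K_\theta:\Gamma(q)>r\}$. Take countable subcovers, and arrange all the corresponding schemes in one list.

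*The report.* Choose disjoint closed neighborhoods $A_\theta$ of the sets $K_\theta$. By Lemma 1, there is $\gamma>0$ such that $P(\hat q\notin A_\theta)\le e^{-\gamma n}$ for large $n$, all $\theta$ and all $P\in\mathsf M_n(\theta)$. If $\hat q$ lies in no $A_\theta$, report $*$. If $\hat q\in A_\theta$, consider the schemes for $\theta$ among the first $n$ in the list, and take one of two branches.

- With probability $1-1/n$, run these schemes. Report $(\theta,j,Y_1,\dots,Y_\ell)$ for an accepting scheme $j$ of largest rate. If none accepts, report only $\theta$.
- With probability $1/n$, choose uniformly among these schemes and one extra option. For scheme $j$, draw the $Y_i$ independently from its density $\lambda$, and report in the same format. For the extra option, report only $\theta$.

The branch is not disclosed.

*Consistency.* Let $t=(\theta,j,y_1,\dots,y_\ell)$ and $\lambda_t=\prod_i\lambda(y_i)$. For large $n$, the second branch ensures $\underline P(t|\theta)\ge\lambda_t/(2n(n+1))$.

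Under $P\in\mathsf M_n(\eta)$ with $\eta\ne\theta$, the second branch produces $t$ with probability at most $e^{-\gamma n}\lambda_t$. A block $x$ generates $y$ with probability $\lambda(y)V_y(x)/q_0^m(x)$. By (4), the first branch therefore produces $t$ with probability at most

$$\lambda_t\,e^{-\sqrt n}\,E_P\left[\prod_i\frac{V_{y_i}(X_{(i)})}{P_{y_i,\eta}(X_{(i)})}\right]\le\lambda_t\,e^{-\sqrt n},$$

using Lemma 1 and the block property. The report $\theta$ alone has lower likelihood at least $1/(2n(n+1))$ under $\theta$, and upper likelihood at most $e^{-\gamma n}$ under $\eta$.

Every report labeled $\theta$ thus satisfies $\Lambda_\theta\le2n(n+1)(e^{-\sqrt n}+e^{-\gamma n})$. The label is correct with probability at least $1-e^{-\gamma n}$, so (1) gives consistency.

*Information.* Fix $q\in K_\theta$ and a positive rational $r<\Gamma(q)$. If $t$ names a scheme, let $s_t$ be the density on $\mathcal X^n$ defined by the left side of (5). Otherwise let $s_t=q^n$. Nonnegativity of relative entropy gives

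$$I(X^n;T_n)\ge E\left[\log\frac{s_{T_n}(X^n)+q^n(X^n)}{2q^n(X^n)}\right].$$

The integrand is always at least $-\log2$. With probability tending to one, the first branch reports a scheme of rate at least $r$. The integrand is then at least $nr-\log2$, by (5) and $\hat q^{\,n}(X^n)\ge q^n(X^n)$. Hence $\liminf I(X^n;T_n)/n\ge r$. ∎

The second branch is almost never used, but it keeps lower likelihoods from becoming too small. As a result, the capacity depends on $K_\theta$ only through $q$. Expression (3) also shows that $C_{\mathsf F}\le C_{\mathsf W}\le C_{\mathsf S}$, and that shrinking a set $K_\eta$ cannot reduce the capacity.

## 4 Type-1 extensions

For type-1 extensions the answer depends only on upper likelihoods. The proof uses the standard fact that a random function extracts randomness from any small family of sources (see, for example, [14]).

**Lemma 2** *Let $0<r<s$ and $N=\lceil e^{nr}\rceil$. Consider $e^{O(n\log n)}$ measures on $\mathcal X^n$, each with mass at most one and atoms at most $e^{-ns}$. For large $n$ there is $\varphi:\mathcal X^n\to\{1,\dots,N\}$ such that every one of these measures $\mu$ satisfies, for all $t$,*
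$$\big|N\mu(\varphi=t)-\mu(\mathcal X^n)\big|\le e^{-n(s-r)/3}.$$

*Proof.* Choose the values of $\varphi$ independently and uniformly. Then $\mu(\varphi=t)$ is a sum of independent terms in $[0,e^{-ns}]$, with variance at most $e^{-ns}/N$. By Bernstein's inequality, the bound fails for a given $\mu$ and $t$ with probability at most $2\exp(-e^{n(s-r)/3}/6)$. Take a union bound. ∎

Each $K_\theta$ has a subset, of size polynomial in $n$, that approximates all its densities pointwise within a factor $e^{1/n}$. Call the products of densities from this subset *grid products*. There are $e^{O(n\log n)}$ of them, and every product in $\mathsf S_n(\theta)$ is within a factor $e$ of one.

**Theorem 2** *Let $u_\eta(q)=\sum_xq(x)\log(1/U_x(\eta))$. For $q\in K_\theta$,*
$$C_{\mathsf S}(q)=\min\Big\{H(q),\ \min_{\eta\ne\theta}u_\eta(q)\Big\}.$$

*Proof.* For each sample $x$, let $P_x\in\mathsf S_n(\eta)$ attain its upper likelihood. The mixture $\sum_xV(x)P_x$ belongs to $\mathsf S_n(\eta)$ and assigns at least $V(x)\prod_kU_{x_k}(\eta)$ to $x$. An admissible report therefore satisfies
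$$nH(q)<E[\Phi_\eta(V_T)]\le H(X^n|T)+nu_\eta(q).$$
Thus $I(X^n;T)<nu_\eta(q)$. Also $I(X^n;T)\le nH(q)$.

Conversely, take $0<r<s$ below the claimed value. Choose a closed neighborhood $A$ of $q$ that misses every $K_\eta$ with $\eta\ne\theta$. Make it so small that $q^n(x)$ and all $\prod_kU_{x_k}(\eta)$ are at most $e^{-ns}$ when $\hat q\in A$. Apply Lemma 2 to the restrictions to $\{\hat q\in A\}$ of $q^n$ and of the grid products for all $\eta\ne\theta$.

Report $\varphi(X^n)$ if $\hat q\in A$, and $*$ otherwise. By Lemmas 1 and 2, uniformly over $t\ne*$,
$$\lambda(t)=(1+o(1))/N,\qquad\overline P(t|\eta)\le e^{-\gamma n}/N$$
for some $\gamma>0$. Expression (2) gives $G_\eta(T)\ge\gamma n-o(n)$, so $T$ is admissible for large $n$. Finally, $I(X^n;T)=H(T)\ge nr-o(n)$. ∎

If only the worst case over $K_\theta$ matters, randomization can be avoided.

**Theorem 3** *Suppose $0<r_\theta<\min_{q\in K_\theta}C_{\mathsf S}(q)$ for every $\theta$. There is a sequence of deterministic reports, consistent for $\mathsf S$, with $\liminf I(X^n;T_n)/n\ge r_\theta$ for all $\theta$ and all $q\in K_\theta$.*

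*Proof.* Fix $\theta$, and take $s$ strictly between $r_\theta$ and the minimum. Choose the disjoint neighborhoods of Theorem 1 so that $u_\eta\ge s$ on $A_\theta$ for all $\eta\ne\theta$.

For a grid product $P$ for $\theta$, let $\Omega_P$ contain the samples $x$ with $\hat q\in A_\theta$ and $P(x)\le e^{-ns}$. The variable $-\log P(X^n)$ has mean at least $n\min_{K_\theta}H$ and variance $O(n)$. Hence $P(\Omega_P)\to1$ uniformly.

Apply Lemma 2, with rate $r_\theta$, to the restriction of each such $P$ to $\Omega_P$, and to the restrictions to $\{\hat q\in A_\theta\}$ of the grid products for $\eta\ne\theta$. Report $(\theta,\varphi_\theta(X^n))$ when $\hat q\in A_\theta$, and $*$ outside all neighborhoods. A report labeled $\theta$ has $\underline P(t|\theta)\ge1/(2eN)$ and $\overline P(t|\eta)\le e^{-\gamma n}/N$, which gives consistency.

For $q\in K_\theta$, choose $P$ within a factor $e$ of $q^n$. Then $q^n(\Omega_P)\to1$, and each value of the report has $q^n$-mass at most $2e/N$ inside $\Omega_P$. Thus $H(T_n)\ge nr_\theta-o(n)$. ∎

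## 5 Forward irrelevance

Under forward irrelevance, blocks of length one already attain the supremum in (3).

**Theorem 4** *For $q\in K_\theta$,*
$$C_{\mathsf F}(q)=\max\big\{I(X;Y):\ E[\Phi_\eta(V_Y)]\ge H(q)\text{ for all }\eta\ne\theta\big\},\tag{6}$$
*where $X\sim q$ is a single measurement and $V_y$ is its density given $Y=y$. It suffices to let $Y$ take $|\mathcal X|+|\Theta|$ values.*

*Proof.* The program involves only averages of the continuous vector $(v,H(v),(\Phi_\eta(v))_{\eta\ne\theta})$. Carathéodory's theorem and compactness give the bound on the number of values and the existence of a maximum.

Take a feasible $Y$, and replace it by an erasure symbol with probability $\epsilon$. The result has margins at least $\epsilon D(q\|K_\eta)>0$ and information $(1-\epsilon)I(X;Y)$. This proves the lower bound.

For the upper bound, let $T$ be admissible for $X^n$, and put $Y_k=(T,X^{k-1})$. Conditional densities in $\mathsf F_n(\eta)$ can be selected separately for each history, so
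$$nH(q)<E[\Phi_\eta(V_T)]=\sum_kE[\Phi_\eta(P_{X_k|Y_k})].$$
Independence under $q^n$ gives $I(X^n;T)=\sum_kI(X_k;Y_k)$. Take an independent uniform index $J$, and set $X=X_J$ and $Y=(J,Y_J)$. This pair is feasible, and $I(X;Y)=I(X^n;T)/n$. ∎

## 6 Walley's independence

Walley's concept limits the effect of changing one measurement, whatever the other measurements are. This limit is expressed by

$$h_\eta(\nu)=\max_{p\in K_\eta}\sum_x\nu(x)\log p(x),\qquad c_\eta(x,z)=\max_{p\in K_\eta}\log\frac{p(x)}{p(z)},$$

where $\nu$ is any vector whose entries sum to zero.

The strategy is to construct a report that says much about the sample but little about a slightly altered copy of it. A density in $\mathsf W_n(\eta)$ cannot fit the sample much better than it fits the copy, so it gains little from the report. The hashing step below is the one used in secret-key agreement [1, 5]. The comparison of log-densities along a coupling is related to an argument of Polyanskiy and Wu [15].

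**Lemma 3** *Let $X\sim q\in K_\theta$, $Y$ and $(Z_\eta)_{\eta\ne\theta}$ be jointly distributed categorical variables, with each $Z_\eta$ taking values in $\mathcal X$. Suppose that, for all $\eta\ne\theta$,*
$$g_\eta=\Phi_\eta(P_{Z_\eta})-E\big[h_\eta(P_{X|Y}-P_{Z_\eta|Y})\big]-H(q)>0 .$$
*Then*
$$C_{\mathsf W}(q)\ge I(X;Y)-\max_{\eta\ne\theta}\,[I(Z_\eta;Y)-g_\eta]^+ .$$

*Proof.* Take $r>0$ below the claimed bound, and set $R=H(Y|X)+r\le H(Y)$. Take $n$ independent copies of all variables. Let $T=\varphi(Y^n)$, where $\varphi$ has $N=\lceil e^{nR}\rceil$ values.

Let $S$ be a constant, or $X$, or some $Z_\eta$. Every $\varphi$ satisfies $H(T|S^n)\le\min\{\log N,nH(Y|S)\}$. For uniformly random $\varphi$, Jensen's inequality and the law of large numbers give
$$E_\varphi[H(T|S^n)]\ge E\big[-\log\big(P(Y^n|S^n)+1/N\big)\big]\ge n\min\{R,H(Y|S)\}-o(n).$$
The gaps from the upper bounds are nonnegative and have mean $o(n)$. So one $\varphi$ makes all of them $o(n)$. For this function,

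$$I(X^n;T)=nr+o(n),\qquad I(Z_\eta^n;T)=n[r-I(X;Y)+I(Z_\eta;Y)]^++o(n).$$

By the choice of $r$, we have $I(Z_\eta^n;T)<ng_\eta$ for large $n$.

Fix $\eta$, write $Z=Z_\eta$, and let $P_t\in\mathsf W_n(\eta)$ attain $\Phi_\eta(V_t)$. Change $X^n$ into $Z^n$ one coordinate at a time. At step $k$, condition on $Y^n$, on $Z_1,\dots,Z_{k-1}$ and on $X_{k+1},\dots,X_n$. This fixes $T$, and it fixes the conditional density that $P_T$ assigns to coordinate $k$, which belongs to $K_\eta$. The variables $X_k$ and $Z_k$ still have densities $P_{X|Y_k}$ and $P_{Z|Y_k}$. Summing over the steps,

$$E\left[\log\frac{P_T(X^n)}{P_T(Z^n)}\right]\le nE\big[h_\eta(P_{X|Y}-P_{Z|Y})\big].\tag{7}$$

Let $P^\circ=\sum_t\lambda(t)P_t\in\mathsf W_n(\eta)$. For each $z$, the numbers $\lambda(t)P_t(z)/P^\circ(z)$ form a density in $t$. Nonnegativity of relative entropy gives

$$E\left[\log\frac{P_T(Z^n)}{P^\circ(Z^n)}\right]\le I(Z^n;T).\tag{8}$$

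Since the $Z_k$ are independent, the chain rule gives $E[-\log P^\circ(Z^n)]\ge n\Phi_\eta(P_Z)$. Together with (7) and (8), this yields
$$G_\eta(T)\ge ng_\eta-I(Z^n;T)>0 .$$
So $T$ is admissible, and Theorem 1 applies. ∎

Call $K_\eta$ a *ratio set* if it contains every density satisfying $p(x)\le e^{c_\eta(x,z)}p(z)$ for all $x$ and $z$. Every positive credal set for a binary variable is a ratio set, and so is every positive density ratio family [8]. For these models Lemma 3 is sharp.

**Theorem 5** *Let $q\in K_\theta$, and suppose $K_\eta$ is a ratio set for every $\eta\ne\theta$. Then*
$$C_{\mathsf W}(q)=\min\Big\{H(q),\ \min_{\eta\ne\theta}w_\eta(q)\Big\},$$
*where, with $X\sim q$ and $Z$ taking values in $\mathcal X$,*

$$\begin{aligned}w_\eta(q)=\max_{P_{Z|X}}\ \ &H(Z|X)-E[c_\eta(X,Z)],\\ \text{subject to}\ \ &H(Z)-E[c_\eta(X,Z)]\ge H(q).\end{aligned}\tag{9}$$

*Proof.* For the lower bound, use Lemma 3 with $Y=X$. Since $E[h_\eta(P_{X|Y}-P_{Z|Y})]\le E[c_\eta(X,Z)]$,
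$$g_\eta\ge\Phi_\eta(P_Z)-E[c_\eta(X,Z)]-H(q).$$
The right side is concave in $P_{Z|X}$. It is nonnegative at a maximizer of (9), and it equals $D(q\|K_\eta)>0$ at $Z=X$. Mixing the maximizer with an arbitrarily small weight of $Z=X$ makes it positive.

As $\Phi_\eta\ge H$, we also have $H(q)-I(Z;X)+g_\eta\ge H(Z|X)-E[c_\eta(X,Z)]$. Do this for each $\eta$, apply Lemma 3, and let the weight tend to zero.

For the upper bound, fix $\eta$ and write $c(x,z)=\sum_kc_\eta(x_k,z_k)$ for samples $x$ and $z$. Let $\mathcal L$ be the compact convex set of functions on $\mathcal X^n$ that vanish at a fixed sample and satisfy $f(x)-f(z)\le c(x,z)$. Because $K_\eta$ is a ratio set, the density proportional to $e^f$ belongs to $\mathsf W_n(\eta)$ for each $f\in\mathcal L$. The variational formula for $\log\sum e^f$ and the minimax theorem give

$$\begin{aligned}\Phi_\eta(V)&\le\min_{f\in\mathcal L}\Big[\log\sum_ze^{f(z)}-E_V[f]\Big]\\&=\max_\mu\Big[H(\mu)-\max_{f\in\mathcal L}\big(E_V[f]-E_\mu[f]\big)\Big],\end{aligned}$$

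where $\mu$ ranges over densities on $\mathcal X^n$. The cost $c$ vanishes on the diagonal and satisfies the triangle inequality. By linear programming duality, in its Kantorovich–Rubinstein form, the inner maximum is the least expected cost of a coupling of $V$ and $\mu$.

Let $T$ be admissible, and choose an optimal $\mu$ and coupling for each $V_t$. This defines a variable $Z^n$ with
$$nH(q)<H(Z^n|T)-E[c(X^n,Z^n)].\tag{10}$$
Let $(X,Z)=(X_J,Z_J)$ for an independent uniform index $J$. The expected cost in (10) is $nE[c_\eta(X,Z)]$. Moreover,
$$H(Z^n|T)\le nH(Z),\qquad H(Z^n|T)\le H(X^n|T)+nH(Z|X).$$
Substituted in (10), the first inequality shows that $(X,Z)$ is feasible in (9). The second shows that its objective is at least $I(X^n;T)/n$. ∎

Program (9) maximizes a concave function over a convex set in $|\mathcal X|^2$ variables.

## 7 Small imprecision

Suppose now that $\Theta$ has two values, $\theta$ and $\eta$. Fix a positive density $p_0$. Let $\mathcal V$ be the space of vectors on $\mathcal X$ whose entries sum to zero, with inner product $\langle u,v\rangle=\sum_xu(x)v(x)/p_0(x)$ and norm $|\cdot|$. Take a compact convex set $B$ with nonempty interior in $\mathcal V$, and a vector $a\in\mathcal V\setminus B$. For small $\delta$, set

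$$K_\eta=p_0+\delta B,\qquad q=p_0+\delta a.\tag{11}$$

The set $K_\theta$ may be any positive credal set that contains $q$ and misses $K_\eta$. No ratio assumption is made.

Let $\sigma(\nu)=\max_{b\in B}\langle\nu,b\rangle$. Define two compact subsets of $\mathcal V\setminus\{0\}$, each meeting every ray from the origin:

$$\Sigma_{\mathsf W}=\Big\{\nu:\sum_x|\nu(x)|=2\Big\},\qquad\Sigma_{\mathsf F}=\Big\{\frac{v-p_0}{D(v\|p_0)}:v\text{ a density with a zero entry}\Big\}.$$

For $\mathsf M\in\{\mathsf W,\mathsf F\}$, put

$$\rho_{\mathsf M}(b)=\min_{\nu\in\Sigma_{\mathsf M}}\big(\sigma(\nu)-\langle\nu,b\rangle\big),\qquad\kappa_{\mathsf M}=\inf_{b\in\operatorname{int}B}\frac{|a-b|^2}{2\rho_{\mathsf M}(b)} .$$

The function $\rho_{\mathsf M}$ measures depth inside $B$, and it is positive exactly on the interior. Thus $0<\kappa_{\mathsf M}<\infty$.

**Lemma 4** *If $0<\tau<\kappa_{\mathsf M}$, there are finitely many $\nu_j\in\Sigma_{\mathsf M}$ and probabilities $\alpha_j$ such that, with $\bar\nu=\sum_j\alpha_j\nu_j$,*
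$$\Delta=\tfrac12\big(|a|^2-|a-\tau\bar\nu|^2\big)-\tau\sum_j\alpha_j\sigma(\nu_j)>0 .$$

*Proof.* Drop the subscript $\mathsf M$. Let $(\bar\nu,s)$ range over the compact convex hull of $\{(\nu,\sigma(\nu)):\nu\in\Sigma\}$. For every $b\in\mathcal V$,
$$\max_{(\bar\nu,s)}\big[\tfrac12|a-b|^2+\kappa\langle\bar\nu,b\rangle-\kappa s\big]=\tfrac12|a-b|^2-\kappa\rho(b)\ge0 .$$
By the minimax theorem, one pair $(\bar\nu,s)$ makes the bracket nonnegative for all $b$. Taking $b=a-\kappa\bar\nu$ gives $s\le\langle\bar\nu,a\rangle-\kappa|\bar\nu|^2/2$.

We have $\bar\nu\ne0$, because $s-\langle\bar\nu,b\rangle\ge\rho(b)>0$ at interior points $b$. So the inequality becomes strict when $\kappa$ is replaced by $\tau$. Multiply by $\tau$, and write $(\bar\nu,s)$ as a finite convex combination. ∎

**Theorem 6** *For the two hypotheses described by (11), as $\delta\to0$,*
$$C_{\mathsf S}(q)=H(p_0)+O(\delta),\qquad C_{\mathsf W}(q)\sim\kappa_{\mathsf W}\,\delta\log\frac1\delta,\qquad C_{\mathsf F}(q)\sim\kappa_{\mathsf F}\,\delta .$$

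*Proof.* The first statement follows from Theorem 2, as $U_x(\eta)=p_0(x)+O(\delta)$. The others use two expansions, uniform over bounded $u,u'\in\mathcal V$:

$$\begin{aligned}H(p_0+\delta u)&=-\sum(p_0+\delta u)\log p_0-\tfrac12\delta^2|u|^2+O(\delta^3),\\D(p_0+\delta u\,\|\,p_0+\delta u')&=\tfrac12\delta^2|u-u'|^2+O(\delta^3).\end{aligned}\tag{12}$$

*Lower bound for $\mathsf W$.* Take $\tau<\kappa_{\mathsf W}$ and the vectors of Lemma 4. Their positive and negative parts $\nu_j^+$ and $\nu_j^-$ are densities. Draw $J$ with probabilities $\alpha_j$, independently of $X$. Let $Y$ consist of $J$ and the indicator of $\nu_J(X)>0$. With probability $\tau\delta\nu_J^+(X)/q(X)$, draw $Z$ from $\nu_J^-$; otherwise set $Z=X$.

Then $P_Z=q-\tau\delta\bar\nu$. The vector $P(Y=y)(P_{X|y}-P_{Z|y})$ equals $\alpha_j\tau\delta\nu_j$ for $y=(j,1)$, and vanishes for $y=(j,0)$. By positive homogeneity of $h_\eta$,
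$$E[h_\eta(P_{X|Y}-P_{Z|Y})]=\tau\delta\sum_x\bar\nu(x)\log p_0(x)+\tau\delta^2\sum_j\alpha_j\sigma(\nu_j)+O(\delta^3).$$
Using $\Phi_\eta\ge H$ and (12), we get $g_\eta\ge\delta^2\Delta+O(\delta^3)>0$. Lemma 3 gives
$$C_{\mathsf W}(q)\ge H(Y|Z)-H(Y|X)=H(Y|J,Z)-I(J;Z).$$

Here $I(J;Z)=O(\delta^2)$. The event $Z\ne X$ has probability $\tau\delta$. On this event, the realized value of $Y$ has conditional probability $O(\delta)$ given $(J,Z)$. Hence $H(Y|J,Z)\ge\tau\delta\log(1/\delta)-O(\delta)$.

*Upper bound for $\mathsf W$.* Fix $b\in\operatorname{int}B$ and $0<\rho<\rho_{\mathsf W}(b)$, and let $p=p_0+\delta b$. Let $K'$ be the ratio set with
$$c(x,z)=\log\frac{p(x)}{p(z)}+\delta\rho\qquad(x\ne z).$$
If $p_0+\delta b'\in K'$, the largest and smallest entries of $(b'-b)/p_0$ differ by at most $\rho+O(\delta)$. So for small $\delta$ and all $\nu\in\Sigma_{\mathsf W}$,
$$\langle\nu,b'-b\rangle\le\rho+O(\delta)\le\sigma(\nu)-\langle\nu,b\rangle .$$
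Thus $b'\in B$, and $K'\subseteq K_\eta$. By Theorems 1 and 5, $C_{\mathsf W}(q)$ is at most the value of (9) for $K'$.

With $\epsilon=P(Z\ne X)$, the constraint in (9) reads $D(P_Z\|p)+\delta\rho\epsilon\le D(q\|p)$. Therefore
$$\epsilon\le\delta\,\frac{|a-b|^2}{2\rho}+O(\delta^2).$$
By Fano's inequality, the objective is at most $\epsilon\log(1/\epsilon)+O(\epsilon)$. Let $\delta\to0$, and then optimize over $\rho$ and $b$.

*Lower bound for $\mathsf F$.* Take $\tau<\kappa_{\mathsf F}$, and write the vectors of Lemma 4 as $\nu_j=(v_j-p_0)/D(v_j\|p_0)$. Let $Y=j$ with probability $\tau\delta\alpha_j/D(v_j\|p_0)$, with $V_j=v_j$. Otherwise let $Y=0$. The requirement $E[V_Y]=q$ determines
$$V_0=p_0+\delta(a-\tau\bar\nu)+O(\delta^2),$$
which is a density for small $\delta$.

We have $\Phi_\eta(v_j)=-\sum v_j\log p_0-\delta\sigma(v_j-p_0)+O(\delta^2)$ and $\Phi_\eta(V_0)\ge H(V_0)$. By (12), $E[\Phi_\eta(V_Y)]-H(q)\ge\delta^2\Delta+O(\delta^3)>0$. So $Y$ is feasible in (6), and
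$$I(X;Y)=E[D(V_Y\|p_0)]-D(q\|p_0)\ge\tau\delta-O(\delta^2).$$

*Upper bound for $\mathsf F$.* Fix $b\in\operatorname{int}B$ and $p=p_0+\delta b$. Write $\sigma_b(\nu)=\sigma(\nu)-\langle\nu,b\rangle$, which is at least a positive constant times $|\nu|$. Uniformly over densities $v$,
$$\psi(v):=\max_{p'\in K_\eta}\sum_xv(x)\log\frac{p'(x)}{p(x)}=\delta\sigma_b(v-p_0)+O(\delta^2).$$
Also $\psi\ge0$, and the constraint in (6) reads $E[\psi(V_Y)]\le D(q\|p)$.

The inequality $\sigma_b(v-p_0)\ge\rho_{\mathsf F}(b)D(v\|p_0)$ holds by definition when $v$ has a zero entry. It extends to all densities by homogeneity of $\sigma_b$ and convexity of $D$. Thus, if $|v-p_0|\ge\delta^{2/3}$,
$$\psi(v)\ge(1-O(\delta^{1/3}))\,\delta\rho_{\mathsf F}(b)D(v\|p_0).$$
For the remaining densities, $D(v\|p_0)\le|v-p_0|^2\le\delta^{4/3}$. Consequently
$$I(X;Y)\le E[D(V_Y\|p_0)]\le(1+o(1))\frac{D(q\|p)}{\delta\rho_{\mathsf F}(b)}+\delta^{4/3}.$$
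Apply (12) and optimize over $b$. ∎

**Example 2** *Return to the coin of Example 1. For $b=(\beta,-\beta)$ we have $|a-b|^2/2=2(3-\beta)^2$, $\rho_{\mathsf W}(b)=4(1-|\beta|)$ and $\rho_{\mathsf F}(b)=\rho_{\mathsf W}(b)/(2\log2)$. Both infima occur at $\beta=0$. The capacities, in bits per toss, are as follows.*

| Extension | As $\delta\to0$ | At $\delta=0.01$ |
|---|---|---|
| Type-1 | $1-O(\delta)$ | $0.971$ |
| Walley's independence | $\sim4.5\,\delta\log_2(1/\delta)$ | between $0.24$ and $0.27$ |
| Forward irrelevance | $\sim9\,\delta$ | $0.088$ |

The last column can be checked by hand. Let $d=D(q\|p_0)\approx0.001801$, and let $H_2$ denote binary entropy.

- Theorem 2 gives $C_{\mathsf S}=\log(1/0.51)$.
- In (9), feasibility forces $P(Z\ne X)\le\epsilon_0=d/\log(51/49)\approx0.045$, and the objective is at most $H_2(\epsilon_0)$. A uniform $Z$ achieves $\frac12H_2(\epsilon_0+0.03)+\frac12H_2(\epsilon_0-0.03)$.
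- In (6), take $p=p_0$ in the definition of $\psi$. Convexity gives $D(v\|p_0)\le\psi(v)\log2/\log1.02$, with equality when the probability of heads is $0$, $\frac12$ or $1$. A mixture of these three densities attains $C_{\mathsf F}=d(\log2/\log1.02-1)$.

## 8 Conclusion

For categorical measurements with positive, disjoint credal sets, divergence of posteriors can always be avoided by forgetting, and Theorem 1 characterizes how much must be forgotten. The answer separates concepts of independence that complete samples cannot distinguish. For the nearby hypotheses of Section 7, a type-1 extension allows almost all the information to be kept, while both natural extensions require almost all of it to be discarded. Among the latter, Walley's symmetric concept allows more, by a factor of order $\log(1/\delta)$.

Two questions are not settled here. At fixed imprecision, no finite-dimensional formula has been obtained for Walley's independence beyond ratio sets. Also, the upper bounds apply to deterministic reports, but matching deterministic constructions have been given only for the worst-case rate of type-1 extensions.
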